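\documentclass[10pt, a4paper, oneside]{amsart}
\usepackage[left=3cm, right=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title[A short proof of the Gaussian mixture limit]{A short proof of the Gaussian mixture limit of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asao, Sakamoto and Takagi showed that the output of a deep random neural network tends to a centered Gaussian mixture when the last hidden layer grows and all other widths stay fixed. We prove this in about ten lines by freezing the input of the last hidden layer. The proof uses neither exchangeability nor de Finetti's theorem, quotes no central limit theorem, and has no induction on the depth. It also gives the variance of the mixture explicitly, and it works under a weaker moment condition, which is necessary as well as sufficient.
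\end{abstract}

\maketitle

\section{Introduction}

The distribution of a neural network with random parameters often simplifies when its layers are wide. Neal \cite{Neal96} found a Gaussian limit for one hidden layer, and deep networks have a Gaussian limit when all their hidden layers grow \cite{Lee18, Matthews18, Hanin21}.

Asao, Sakamoto and Takagi \cite{AST22} let only the last hidden layer grow and obtained a mixture of centered Gaussian distributions. They view the output as a sum of exchangeable random variables and apply de Finetti's theorem, which produces a measure on the space of distribution functions. They show that almost every distribution has mean zero and finite variance, and apply the central limit theorem to each one. An induction over the layers then checks their moment hypothesis for the usual networks.

The purpose of this paper is a simpler proof of their theorem. We state it informally here. The precise statements are Theorem \ref{thm:main} and Proposition \ref{prop:poly}.

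\begin{theorem}[{\cite[Theorems 1.1 and 3.22]{AST22}}]\label{thm:intro}
Take a fully-connected network with a fixed input, independent weights and biases, and centered output weights, in which all neurons of the last hidden layer have the same parameter distribution. Assume one of the following.
\begin{itemize}
\item[(i)] The contribution of one neuron of that layer to the output has a finite second moment.
\item[(ii)] The weights and biases have moments of all orders, and the activation function has at most polynomial growth.
\end{itemize}
As the last hidden layer grows, each output coordinate converges weakly to a centered Gaussian mixture.
\end{theorem}

De Finetti's theorem serves to find a random object given which the summands are i.i.d. The network already contains one, namely the vector $H$ that is fed into the last hidden layer, and $H$ does not change as that layer grows. Our proof is therefore the textbook proof of the central limit theorem with one more expectation, taken over $H$. We add three comments.

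\begin{enumerate}
\item The only results quoted in the proof are the Fubini--Tonelli theorem, dominated convergence and L\'evy's continuity theorem. All three are also used in \cite{AST22}. We do without de Finetti's theorem, the space of distribution functions with its measurability lemmas, and the central limit theorem.
\item We need a finite variance only after $H$ is frozen. This removes the induction over the layers, and with it all moment assumptions on the earlier layers.
\item The neurons of the last hidden layer must have the same parameter distribution. The proof in \cite{AST22} uses this, but the hypotheses printed there state only part of it. Subsection \ref{sub:symmetry} shows that the statement is false without the missing part.
\end{enumerate}

Section \ref{sec:related} discusses earlier work and the origin of the ideas. Section \ref{sec:main} contains the whole proof, a criterion for the limit to be normal, and an example. The supplemental material examines the hypotheses and is not used in the proof.

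\section{Related works}\label{sec:related}

The approach to central limit theorems through de Finetti's theorem goes back to Blum, Chernoff, Rosenblatt and Teicher \cite{BCRT58}, and Matthews et al.\ \cite{Matthews18} applied it to deep networks. Gaussian mixture limits of exchangeable sums were studied by Jiang and Hahn \cite{JH03}. The version in \cite[Theorem 3.1]{HJU09} already asks for finiteness of the conditional variance only, and its proof rests on de Finetti's theorem and the classical central limit theorem. Jung et al.\ \cite{JLLY21}, in their work on stable limits of networks, write a conditional characteristic function as an $n$-th power, as we do below. They condition on the de Finetti measure.

It is well known that the neurons of a layer are independent given the preceding layer \cite{Lee18, Hanin21}. Hanin \cite{Hanin21} analyzes the output by conditioning on the last hidden layer. The summands then have different conditional laws, and he combines a law of large numbers for the conditional variance with a Lindeberg replacement. A quantitative replacement argument, which conditions on each layer in turn, is given in \cite{GKR26}. These papers treat the harder regime in which all widths grow. In our regime, conditioning one layer earlier makes both steps unnecessary.

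The work closest in spirit to ours is that of Agrawal, Papamarkou and Hinkle \cite{APH20}. They keep some layers at finite width and prove that the limit is a composition of Gaussian processes. This covers the present limit for Gaussian parameters and continuous activation functions of at most linear growth. The idea of treating a layer of fixed width as a random input to the rest of the network is found there. Once that input is frozen, we are in Neal's situation \cite{Neal96}. For general central limit theorems under conditional independence, see \cite{YWL14, Bulinski16}.

Thus the ingredients of our argument are all known. Our contribution is to show that this one conditioning gives the whole theorem of \cite{AST22}, under the optimal moment condition. We use no result from the papers above.

\section{Main result}\label{sec:main}

We recall Gaussian mixtures in Subsection \ref{sub:mixture} and prove Theorem \ref{thm:intro} in Subsection \ref{sub:conv}. The letter $i$ always denotes $\sqrt{-1}$.

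\subsection{Gaussian mixture distribution}\label{sub:mixture}

\begin{definition}
Let $V$ be a random variable with $0 \leq V < \infty$ almost surely, and let $Z \sim N(0,1)$ be independent of $V$. The law of $\sqrt{V}Z$ is the \textit{centered Gaussian mixture} with random variance $V$. Integrating over $Z$ first, we find its characteristic function:
\begin{equation}\label{eq:mixture}
\bE\bigl[e^{is\sqrt{V}Z}\bigr] = \bE\bigl[e^{-s^2V/2}\bigr], \qquad s \in \bR.
\end{equation}
\end{definition}

If $V>0$ almost surely, this law has the density $x \mapsto \bE[(2\pi V)^{-1/2}e^{-x^2/(2V)}]$, which is the form used in \cite{AST22}. We count the point mass at $0$ as the normal distribution $N(0,0)$, because the value $V=0$ does occur for ReLU networks (Subsection \ref{sub:example}).

We use L\'evy's continuity theorem in the following form \cite[\S 3.3]{Durrett19}: if $S, S_1, S_2, \dots$ are real random variables and $\bE[e^{isS_n}] \to \bE[e^{isS}]$ for every $s \in \bR$, then $S_n$ converges weakly to $S$.

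\subsection{Convergence theorem for neural networks}\label{sub:conv}

\subsubsection*{{\bf Settings}}
Fix the number $L \geq 1$ of hidden layers, the widths $d_0, \dots, d_{L-1}$, an input $t \in \bR^{d_0}$, an output index $j$, and a Borel function $\sigma \colon \bR \to \bR$. The width of the last hidden layer is $n = d_L$. The weights $w^{(\ell)}_{k,m}$ and biases $b^{(\ell)}_m$, where $0 \leq \ell \leq L$ and $k, m \geq 1$, are real random variables with the following properties.
\begin{itemize}
\item[(A)] They are mutually independent.
\item[(B)] The laws of $w^{(L-1)}_{k,m}$ (for each $k$), of $b^{(L-1)}_m$ and of $w^{(L)}_{m,j}$ do not depend on $m$.
\item[(C)] $\bE[w^{(L)}_{1,j}] = 0$.
\end{itemize}
For example, (B) holds if in each layer the weights have a common law and the biases have a common law.

\begin{definition}[Neural networks]
The activations are given by $x^{(0)} := t$ and
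\[
x^{(\ell+1)}_m := \sigma\Biggl(\frac{1}{\sqrt{d_\ell}}\sum_{k=1}^{d_\ell} x^{(\ell)}_k w^{(\ell)}_{k,m} + b^{(\ell)}_m\Biggr), \qquad 0 \leq \ell \leq L-1.
\]
The $j$-th output, written $S_j^{(d_0, \dots, d_L)}(t)$ in \cite{AST22}, is
\[
S_n := \frac{1}{\sqrt{n}}\sum_{m=1}^{n} Y_m, \qquad Y_m := x^{(L)}_m w^{(L)}_{m,j}.
\]
\end{definition}

Put $d := d_{L-1}$ and $H := (x^{(L-1)}_1, \dots, x^{(L-1)}_d)$. Replacing $H$ by a deterministic vector $h \in \bR^d$ in the definition of $Y_m$ gives
\[
Y_m(h) := \sigma\Biggl(\frac{1}{\sqrt{d}}\sum_{k=1}^{d} h_k w^{(L-1)}_{k,m} + b^{(L-1)}_m\Biggr) w^{(L)}_{m,j},
\]
so that $Y_m = Y_m(H)$. The function $v(h) := \bE[Y_1(h)^2] \in [0, \infty]$ is Borel by Tonelli's theorem. We set
\[
V := v(H).
\]

\begin{theorem}[Convergence theorem]\label{thm:main}
Suppose that $\bE[Y_1^2] < \infty$ or, more generally, that $V < \infty$ almost surely. Then $S_n$ converges weakly to the centered Gaussian mixture $\sqrt{V}Z$ as $n \to \infty$.
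\end{theorem}

\begin{proof}
Fix $s \in \bR$. For each $h$, the variables $Y_1(h), Y_2(h), \dots$ are i.i.d.\ by (A) and (B). Let $\varphi_h$ be their characteristic function. They involve only parameters with superscript $L-1$ or $L$, and these are independent of $H$. Hence the Fubini--Tonelli theorem gives $\bE[Y_1^2] = \bE[V]$, so that the first hypothesis implies the second, and it gives
\begin{equation}\label{eq:key}
\bE\bigl[e^{isS_n}\bigr] = \bE\bigl[\varphi_H(s/\sqrt{n})^n\bigr].
\end{equation}

Let $v(h) < \infty$. Then $Y := Y_1(h)$ is integrable, and integrating over $w^{(L)}_{1,j}$ first shows that $\bE[Y] = 0$, by (C). Since $|e^{ix} - 1 - ix| \leq x^2/2$ for real $x$, dominated convergence with the bound $s^2Y^2/2$ yields
\begin{equation}\label{eq:taylor}
c_n := n\bigl(\varphi_h(s/\sqrt{n}) - 1\bigr) = \bE\Bigl[n\Bigl(e^{isY/\sqrt{n}} - 1 - \frac{isY}{\sqrt{n}}\Bigr)\Bigr] \longrightarrow -\frac{s^2v(h)}{2}.
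\end{equation}
Therefore $\varphi_h(s/\sqrt{n})^n = (1 + c_n/n)^n \to e^{-s^2v(h)/2}$.

As $|\varphi_H| \leq 1$ and $v(H) < \infty$ almost surely, dominated convergence shows that \eqref{eq:key} tends to $\bE[e^{-s^2V/2}]$. We conclude by \eqref{eq:mixture} and L\'evy's continuity theorem.
\end{proof}

This proves case (i) of Theorem \ref{thm:intro}. Case (ii) follows from the next proposition, which assumes nothing about the moments of the earlier layers.

\begin{proposition}\label{prop:poly}
Suppose that $|\sigma(x)| \leq K(1 + |x|^p)$ for some $K > 0$ and $p \geq 1$. Suppose also that $w^{(L-1)}_{1,1}, \dots, w^{(L-1)}_{d,1}$ and $b^{(L-1)}_1$ have finite moments of order $2p$, and that $w^{(L)}_{1,j}$ has a finite second moment. Then $v(h) < \infty$ for every $h$, and hence $V < \infty$.
\end{proposition}

\begin{proof}
The argument $U$ of $\sigma$ in $Y_1(h)$ is a fixed linear combination of variables with finite moments of order $2p$. It is independent of $w^{(L)}_{1,j}$, so $v(h) \leq 2K^2(1 + \bE[|U|^{2p}])\,\bE[(w^{(L)}_{1,j})^2] < \infty$.
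\end{proof}

The proof of Theorem \ref{thm:intro} is now complete.

\begin{remark}
For $\sigma \equiv 1$, Theorem \ref{thm:main} is the classical central limit theorem, so every proof must either quote that theorem or prove it. Step \eqref{eq:taylor} is its standard proof \cite[\S 3.4]{Durrett19}. If one prefers to quote it, characteristic functions can be dropped as well. With $\mu$ the law of $H$ and $f$ bounded and continuous, Fubini's theorem and dominated convergence then give
\[
\bE[f(S_n)] = \int \bE\Biggl[f\Biggl(\frac{1}{\sqrt{n}}\sum_{m=1}^n Y_m(h)\Biggr)\Biggr] d\mu(h) \longrightarrow \int \bE\bigl[f\bigl(\sqrt{v(h)}\,Z\bigr)\bigr] \, d\mu(h) = \bE\bigl[f(\sqrt{V}Z)\bigr].
\]
\end{remark}

For networks, the normality criterion of \cite[Corollary 3.14]{AST22} also has a short proof. Its first part is a standard fact about Gaussian mixtures; compare \cite[Lemma 1]{PC21}.

\begin{corollary}\label{cor:normal}
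The limit in Theorem \ref{thm:main} is normal if and only if $V$ is almost surely constant. When $\bE[Y_1^4] < \infty$, this is equivalent to $\Cov(Y_1^2, Y_2^2) = 0$.
\end{corollary}

\begin{proof}
A constant $V$ gives a normal limit. Conversely, if the limit is normal, then by symmetry it is $N(0,c)$ for some $c \geq 0$. Taking $s^2 = 2$ and $s^2 = 4$ in \eqref{eq:mixture} gives $\bE[e^{-V}] = e^{-c}$ and $\bE[e^{-2V}] = e^{-2c}$. Thus $\Var(e^{-V}) = 0$, and $V$ is almost surely constant. Finally, Tonelli's theorem gives $\bE[Y_1^2Y_2^2] = \bE[V^2]$, so that $\Cov(Y_1^2, Y_2^2) = \Var(V)$.
\end{proof}

\subsection{Simple verification}\label{sub:example}

We compute the limit for $\sigma(x) = \max\{x, 0\}$, zero biases, standard normal weights and $t \neq 0$. Product formulas of the following kind are well known for finite ReLU networks \cite{HN20, Noci21}.

Put $q_\ell := d_\ell^{-1}\sum_{k=1}^{d_\ell}(x^{(\ell)}_k)^2$. Given the earlier layers, the arguments of $\sigma$ in layer $\ell$ are i.i.d.\ with law $N(0, q_{\ell-1})$. Moreover $v(h) = |h|^2/(2d)$. Hence $V = q_{L-1}/2$ has the same law as
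\[
\frac{q_0}{2}\prod_{\ell=1}^{L-1} R_\ell, \qquad R_\ell := \frac{1}{d_\ell}\sum_{k=1}^{d_\ell}\sigma(Z_{\ell,k})^2,
\]
where the $Z_{\ell,k}$ are independent standard normal variables. From $\bE[\sigma(Z)^2] = 1/2$, $\bE[\sigma(Z)^4] = 3/2$ and $\bP(\sigma(Z) = 0) = 1/2$ we obtain
\[
\frac{\Var(V)}{\bE[V]^2} = \prod_{\ell=1}^{L-1}\Bigl(1 + \frac{5}{d_\ell}\Bigr) - 1, \qquad \bP(V = 0) = 1 - \prod_{\ell=1}^{L-1}\bigl(1 - 2^{-d_\ell}\bigr).
\]
For $L \geq 2$ the limit is therefore not normal, and it has an atom at $0$. Since $\bE[V] = 2^{-L}q_0$, the covariance $\Cov(Y_1^2, Y_2^2)$ tends to $0$ exactly when all of $d_1, \dots, d_{L-1}$ tend to infinity. The same behavior was observed numerically, for uniform weights, in \cite[\S 4.2]{AST22}.

\section{Supplemental Material}

\subsection{The symmetry assumption}\label{sub:symmetry}

Conditions (a)--(d) of \cite[\S 3.3]{AST22} imply (A), (C), and the parts of (B) that concern $b^{(L-1)}_m$ and $w^{(L)}_{m,j}$. As printed, however, their condition (b) only says that the law of $w^{(\ell)}_{k,m}$ does not depend on the first index $k$. The proof that $(Y_m)_m$ is exchangeable \cite[Proposition 3.20]{AST22} also needs the sequences $(w^{(L-1)}_{k,m})_m$ to be exchangeable. Given (A), this is exactly the remaining part of (B). So we assume nothing beyond what that proof uses. The following example shows that this part cannot be omitted.

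\begin{example}
Let $L = d_0 = 1$, $t = 1$ and $\sigma(x) = \max\{x, 0\}$. Take zero biases, constant weights $w^{(0)}_{k,m} = m$, and independent standard normal weights $w^{(1)}_{m,j}$. The printed conditions (a)--(d) hold, and every parameter has moments of all orders. But $Y_m = m\,w^{(1)}_{m,j}$, so $S_n$ is centered normal with variance $(n+1)(2n+1)/6$ and has no weak limit.
\end{example}

\subsection{The moment assumption}

The condition $V < \infty$ is strictly weaker than $\bE[Y_1^2] < \infty$. For instance, take $L = 2$, $d_0 = d_1 = 1$, $t = 1$, $\sigma(x) = x$ and zero biases, with Cauchy weights $w^{(0)}_{k,m}$ and all other weights standard normal. Then $V = (w^{(0)}_{1,1})^2$ is finite, while $\bE[Y_1^2] = \bE[V] = \infty$. The classical symmetrization argument shows that no further weakening is possible.

\begin{proposition}
Under (A)--(C), the output $S_n$ converges weakly to a real random variable if and only if $V < \infty$ almost surely.
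\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, fix $s \neq 0$ and $h$ with $v(h) = \infty$, and put $D := Y_1(h) - Y_2(h)$. Since $\bE[(Y_1(h) - y)^2] = \infty$ for every $y \in \bR$, Tonelli's theorem gives $\bE[D^2] = \infty$. By Fatou's lemma,
\[
a_n := n\bigl(1 - |\varphi_h(s/\sqrt{n})|^2\bigr) = \bE\bigl[n\bigl(1 - \cos(sD/\sqrt{n})\bigr)\bigr] \longrightarrow \infty.
\]
Hence $|\varphi_h(s/\sqrt{n})|^{2n} = (1 - a_n/n)^n \leq e^{-a_n} \to 0$. Identity \eqref{eq:key} requires no moments, so dominated convergence on the event $\{V = \infty\}$ yields
\[
\limsup_{n \to \infty}\bigl|\bE[e^{isS_n}]\bigr| \leq \bP(V < \infty) \qquad \text{for all } s \neq 0.
\]
If $S_n$ converges weakly to $S$, it follows that $|\bE[e^{isS}]| \leq \bP(V < \infty)$ for all $s \neq 0$. Letting $s \to 0$ gives $\bP(V < \infty) = 1$.
\end{proof}

\end{document}
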